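# Per-symbol Error of Binarized Context-tree Weighting: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vellambi and Hutter showed that, for $n$ samples of $k$-bit symbols and large $n$, the worst-case $L_1$-distance between the binarized context-tree weighting ($\overline{\text{CTW}}$) and frequency estimates is $\Theta\big(\sqrt{2^k\log n/n}\big)$. This work determines how far that bound can be improved when only some of the symbols are of interest. For all $k\ge2$, $n\ge1$ and $1\le s\le2^k$, the worst-case total error on $s$ symbols is, within absolute constant factors,**
$$\min\Big\{1,\ \log\frac{2^{k+1}}{s}\,\sqrt{\frac sn\log\Big(e+\frac ns\Big)}\Big\}.$$
**For a single symbol, and also in every $L_p$-norm with $p\ge2$, the factor $2^{k/2}$ can be replaced by $k$ but by nothing of smaller order. If $k\to\infty$ and $k^2\log n=o(n)$, the worst single-symbol error is asymptotic to $\kappa k\sqrt{\log(n/k)/n}$ with $\kappa=0.2256\ldots$, and so is the largest bias over i.i.d. sources.**

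## I. Introduction

Context-tree weighting (CTW) [1] predicts a bit by averaging Krichevsky-Trofimov (KT) estimates [2] over all context trees of bounded depth. A large alphabet can be handled by writing each symbol as $k$ bits and predicting them in turn [3], [4]. Veness et al. [5] proposed such a factored estimator for policy evaluation in large state spaces. Vellambi and Hutter [6] then showed that its worst-case $L_1$-distance from the frequency estimate is $\Theta(\sqrt{2^k\log n/n})$ as $n\to\infty$.

That guarantee is empty unless the sample is larger than the alphabet. However, the $L_1$-distance adds up the errors on all $2^k$ symbols, whereas the value estimate in [5] evaluates each state model only at the current state. For one symbol, the upper and lower bounds of [6] leave the coefficient of $\sqrt{\log n/n}$ anywhere between order $2^{-k/2}$ and order $2^{k/2}$. We close this gap, and the corresponding gap for every number of symbols.

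- The worst-case error on $s$ symbols has the order given in the abstract, uniformly in $k\ge2$, $n$ and $s$ (Theorems 1 and 2). The case $s=2^k$ recovers the rate in [6]. The case $s=1$ shows that the worst per-symbol error vanishes if and only if $n/(k^2\log k)\to\infty$.
- For $n\ge2^k$, the dependence of the worst-case $L_p$-error on $k$ changes from exponential to linear exactly at $p=2$ (Corollary 2).
- When $k\to\infty$ and $k^2\log n=o(n)$, we find the leading constant for one symbol (Theorem 3). The extremal sources are i.i.d., and their symbols have independent bits except for a small extra mass on one symbol. The estimator overlooks that mass at almost every bit position, and the resulting errors add up.

Earlier work gives a per-state error of $O_P(n^{-1/2})$ for a fixed source, without its dependence on $k$ [5, Thm. 3], and regret bounds and fixed-source asymptotics for CTW [7]. The closest in method are the supremum-norm analyses of Bayesian CART [8] and optional Pólya trees [9], which concern one tree and a smooth true function. The idea of comparing a tree with its extension to prescribed nodes is taken from [8], and comparisons of CTW weights under splitting appear in [6]. It is also well known that consistent model selection overlooks nearby alternatives [10]. What is new here is the exact cost of this effect across the $k$ trees of $\overline{\text{CTW}}$, for arbitrary sequences and including samples far smaller than the alphabet.

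Sections II and III fix the notation and the estimator. Section IV proves three lemmas on the weights of trees. Section V contains the main results and two limits on extending them.

## II. Notation and Definitions

Logarithms are natural unless a base is shown. The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ refer to absolute constants. We write $H$ for binary entropy and $D(\cdot\|\cdot)$ for relative entropy, identifying a Bernoulli law with its parameter. Taylor's theorem in $p$ gives
$$(p-q)^2\le 2\max(p,q)\,D(p\|q).\tag{1}$$

For a sample $z_{1:n}$ over $\{0,1\}^k$, let $F$ be the frequency estimate and $Q$ the $\overline{\text{CTW}}$ estimate.

*Definition 1:* For an integer $1\le s\le 2^k$, let
$$\Delta(k,n,s):=\max_{z_{1:n}}\ \max_{|A|\le s}\ \sum_{x\in A}|Q(x)-F(x)|,$$
$$\rho(k,n,s):=\log_2\frac{2^{k+1}}s\,\sqrt{\frac sn\log\Big(e+\frac ns\Big)}.$$

*Definition 2:* For $0<x\le1$, let
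$$\psi(x):=\frac1x-1+\log x=\int_x^1\frac{1-y}{y^2}\,dy,\qquad \kappa:=\max_{0<x\le1}\sqrt{\frac{x^2\psi(x)}2}.$$

The maximum is attained at $v_*\approx0.2847$, the unique root in $(0,1)$ of $1-x+2x\log x$. Thus $\kappa=0.2256\ldots>1/\sqrt{20}$. The integral shows that
$$(1-x)\Big(\frac1y-\frac1x\Big)\le\psi(y)-\psi(x),\qquad 0<y\le x\le1.\tag{2}$$

## III. The Binarized CTW Estimator

Fix a bit position $\ell\le k$, called a *level*. A *node* is a binary string $a$ of length, or *depth*, at most $\ell-1$. Its children are $0a$ and $1a$, and the root is the empty string $\mathsf e$. A sample symbol *visits* $a$ if its first $\ell-1$ bits end in $a$.

Let $n_a$ be the number of visits, and $\theta_a$ the fraction of these whose $\ell$th bit is 1 (arbitrary if $n_a=0$). The KT block probability and prediction are
$$P_e(a)=\frac{\Gamma(n_a\theta_a+\frac12)\,\Gamma(n_a(1-\theta_a)+\frac12)}{\pi\,n_a!},\qquad \tilde\theta_a=\frac{n_a\theta_a+\frac12}{n_a+1}.$$
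With $\bar n_a=\max(n_a,1)$,
$$\tfrac12\,\bar n_a^{-1/2}e^{-n_aH(\theta_a)}\le P_e(a)\le\bar n_a^{-1/2}e^{-n_aH(\theta_a)}.\tag{3}$$
The lower bound is from [1]. The upper bound follows from Stirling's bounds $\Gamma(m+\frac12)\le\sqrt{2\pi}(m/e)^m$ and $m!\ge\sqrt{2\pi m}(m/e)^m$.

A context tree $T$ is a full binary tree of depth at most $\ell-1$, identified with its set of leaves. Its standard CTW prior $\omega_T$ has one factor $\frac12$ for each of its nodes, internal or leaf, of depth less than $\ell-1$. Put
$$W(T)=\omega_T\prod_{a\in T}P_e(a),\qquad \Lambda_T=\frac{W(T)}{\sum_{T'}W(T')}.$$
Let $\xi_T(c)$ be the leaf of $T$ that is a suffix of $c$. The estimated probability of a 1 after the prefix $c\in\{0,1\}^{\ell-1}$ is
$$q_c=\sum_T\Lambda_T\,\tilde\theta_{\xi_T(c)},$$
and $Q$ is the distribution with these conditional probabilities. This is the estimator of [6]. We abbreviate $q_{0^{\ell-1}}$ to $q_\ell$.

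The normalizing sum equals $P_w(\mathsf e)$, where $P_w(a)=P_e(a)$ at depth $\ell-1$, and otherwise
$$P_w(a)=\tfrac12P_e(a)+\tfrac12P_w(0a)P_w(1a).\tag{4}$$

*Remark 1:* Let $a$ be a suffix of $c$. Because the weights factor over subtrees, $q_c$ is a convex combination of the KT predictions at the proper suffixes of $a$ and the prediction of CTW run on the subtree rooted at $a$. Also, CTW is equivariant under swapping the children of a node and under complementing the predicted bit.

## IV. Comparing the Weights of Trees

We first bound how much information CTW can overlook at prescribed contexts. We then show that a subtree containing only noise pays a penalty however deep it is. Finally, we use these penalties to hide a dependence from CTW.

Let $\phi(M):=\frac M2\log(1+\frac nM)+5M$.

*Lemma 1:* Fix a level $\ell$ and a nonempty $S\subseteq\{0,1\}^{\ell-1}$. Let $U$ be the set of proper suffixes of elements of $S$, and let $M=|U|+1$. For a tree $T$, let $T^+$ be the tree whose internal nodes are those of $T$ together with $U$, and let
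$$G(T):=\sum_{b\in T^+}n_b\,D(\theta_b\|\theta_{\xi_T(b)}).$$
Then, for every sample,
$$\sum_T\Lambda_TG(T)\le\phi(M)\qquad\text{and}\qquad\sum_{c\in S}n_cD(\theta_c\|q_c)\le\phi(M).$$

*Proof:* Note that $G(T)=\sum_{a\in T}n_aH(\theta_a)-\sum_{b\in T^+}n_bH(\theta_b)$. The tree $T^+$ arises from $T$ by $j<M$ splits. Hence $\omega_{T^+}\ge4^{-j}\omega_T$, and there are at most $2j$ new leaves.

Pair each removed leaf $a$ with one new leaf $b$ below it, so that $\bar n_b\le\bar n_a$. Exactly $j$ new leaves are unpaired, and their counts sum to at most $n$. By (3), concavity of the logarithm, and monotonicity of $x\log(1+n/x)$,
$$\log\frac{W(T^+)}{W(T)}\ge G(T)-4M\log2-\frac M2\log\Big(1+\frac nM\Big).$$
A tree $T$ is determined by $T^+$ and by which elements of $U$ are internal in $T$. Therefore
$$\sum_T\Lambda_T\frac{W(T^+)}{W(T)}=\sum_T\Lambda_{T^+}\le2^M.$$
Jensen's inequality now gives
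$$\sum_T\Lambda_TG(T)\le\frac M2\log\Big(1+\frac nM\Big)+5M\log2\le\phi(M)-M.$$

For the second claim, let $c\in S$ have $n_c>0$ and let $a=\xi_T(c)$. The KT probability of either bit at $a$ is at least $n_a/(n_a+1)$ times its frequency. Since $n_c\le n_a$,
$$n_cD(\theta_c\|\tilde\theta_a)\le n_cD(\theta_c\|\theta_a)+1.$$
Sum over $c$, using $S\subseteq T^+$ and $|S|\le M$. Then average over $T$, using convexity of $D$. ∎

Write $\mathcal L_\beta(a)=\beta^{n_a\theta_a}(1-\beta)^{n_a(1-\theta_a)}$ for the Bernoulli likelihood at node $a$.

*Lemma 2:* Fix the contexts of the symbols visiting $a$, and let their $\ell$th bits be i.i.d. Bernoulli($\beta$), where $0<\beta<1$. Put $X_a=P_e(a)/\mathcal L_\beta(a)$ and $Z_a=P_w(a)/\mathcal L_\beta(a)$. Then $\mathbb E\sqrt{X_a}$ and $\mathbb E\sqrt{Z_a}$ are both at most $17(1+n_a)^{-1/4}$.

*Proof:* The case $n_a=0$ is trivial, so let $n_a\ge1$. By (3), $X_a\le n_a^{-1/2}e^V$ with $V=n_aD(\theta_a\|\beta)$. Chernoff's bound $\Pr(V\ge x)\le2e^{-x}$ gives $\mathbb Ee^{V/2}\le3$, and so $\mathbb E\sqrt{X_a}\le3n_a^{-1/4}$.

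We prove $\mathbb E\sqrt{Z_a}\le14n_a^{-1/4}$ by induction from depth $\ell-1$, where $Z_a=X_a$. At smaller depths, $Z_{0a}$ and $Z_{1a}$ are independent. Each has mean one, because $P_w$ is a probability distribution on the bits. Apply the induction hypothesis to a child with at least $n_a/2$ visits, and $\mathbb E\sqrt Z\le1$ to the other. By (4),
$$\mathbb E\sqrt{Z_a}\le2^{-1/2}\big(3+14\cdot2^{1/4}\big)n_a^{-1/4}\le14n_a^{-1/4}\le17(1+n_a)^{-1/4}.\qquad∎$$

We now define the source used in the lower bounds. For $k\ge2$ and $v\in[\frac14,\frac34]$, define $1=v_0>v_1>\dots>v_k=v$ and $\beta_1,\dots,\beta_k$ by
$$\psi(v_\ell)=\frac{\ell^2}{k^2}\,\psi(v),\qquad\beta_\ell=1-\frac{v_\ell}{v_{\ell-1}}.$$
For $0\le\lambda\le1$, let $\mu$ be the law that outputs $0^k$ with probability $\lambda$, and otherwise outputs independent Bernoulli($\beta_\ell$) bits. Its $\ell$th bit has mean $h_\ell=(1-\lambda)\beta_\ell$.

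The ratio $\psi(x)/(1-x)^2=\int_0^1t\,(1-t(1-x))^{-2}dt$ decreases in $x$ and lies in $[\frac12,8]$ for $x\in[\frac14,1)$. Hence $|(\sqrt\psi)'|\asymp1$ on that interval, and
$$\beta_\ell\asymp\frac1k,\qquad\beta_\ell\le1-v,\qquad\frac{1-v_\ell}\ell\ \text{ decreases in }\ell.\tag{5}$$

The source gives $0^k$ more mass than the product of its marginals does. Put $o_\ell=\beta_\ell/(1-\beta_\ell)$ and $\gamma=1-v-v\sum_\ell o_\ell$. Then $\prod_\ell(1+o_\ell)=1/v$ and $1-h_\ell=(1-\beta_\ell)(1+\lambda o_\ell)$. Expanding the product and using $\lambda^i\le\lambda^2$ for $i\ge2$ gives
$$\mu(0^k)-\prod_\ell(1-h_\ell)\ge\lambda(1-\lambda)\gamma.\tag{6}$$
By (5), which also implies $\sum_\ell o_\ell=-\log v+O(1/k)$,
$$\gamma\ge v\sum_{i<j}o_io_j\gtrsim1,\qquad\gamma=v\psi(v)+O(1/k).\tag{7}$$

The next lemma shows that, along $0^k$, CTW nevertheless predicts with the marginals. For $0<\sigma<1$, let $J_\sigma$ be the number of integers $\ell\ge2$ with $\sigma\frac{2\ell-1}{2\ell-2}>\frac{1+\sigma}2$. This number is finite, and $J_{1/2}=0$.

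*Lemma 3:* For every $\sigma\in(0,1)$ and $\varepsilon>0$ there is $\eta_0>0$ with the following property. Let $k,n\ge2$, $k^2\log n\le\eta_0n$, $v\in[\frac14,\frac34]$, $L=\log(n/k)$, and
$$0\le\lambda\le k\sqrt{\frac{\sigma L}{2n\psi(v)}}.\tag{8}$$
If $z_{1:n}$ is i.i.d. from $\mu$, then
$$\sum_{\ell=1}^k\mathbb E|q_\ell-h_\ell|\le(\varepsilon k+CJ_\sigma)\sqrt{L/n}.$$

*Proof:* As $\eta_0\to0$, we have $L\ge\frac12\log n\to\infty$ and $\lambda\to0$, uniformly in the other parameters.

Fix $\ell$. For $0\le d<\ell$, let $\pi_d$ be the total normalized weight of the trees with leaf $0^d$, so that $q_\ell=\sum_d\pi_d\tilde\theta_{0^d}$. The probability of visiting $0^d$, and the conditional probability of a 1 there, are
$$\nu_d=\lambda+(1-\lambda)\frac{v_{\ell-1}}{v_{\ell-1-d}}\ge\frac14,\qquad\alpha_d=\beta_\ell\Big(1-\frac\lambda{\nu_d}\Big).$$
Thus $\alpha_0=h_\ell$ and $|\alpha_d-h_\ell|\le3\lambda\beta_\ell\lesssim\sqrt{L/n}$.

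Multinomial counts $N_i$ with cell probabilities $p_i$ satisfy
$$\mathbb E\prod_i(1+N_i)^{-1}\le\prod_i(np_i)^{-1},\tag{9}$$
as one sees by absorbing the factors $1+N_i$ into the factorials. Given $N$ visits, the KT prediction has mean squared error at most $1/(4N+4)$. So $\mathbb E(\tilde\theta_{0^d}-\alpha_d)^2\le1/n$. This gives the two bounds
$$\mathbb E|q_\ell-h_\ell|\le\frac{\ell}{\sqrt n}+C\sqrt{\frac Ln},\qquad\mathbb E|q_\ell-h_\ell|\le\frac1{\sqrt n}+C\sqrt{\frac Ln}\,\sum_{d\ge1}\sqrt{\mathbb E\pi_d},\tag{10}$$
the second by Cauchy-Schwarz.

The first bound handles the exceptional levels $2\le\ell\le J_\sigma+1$, and the second handles $\ell=1$. At the remaining levels, $\sigma\frac{2\ell-1}{2\ell-2}\le\sigma':=\frac{1+\sigma}2$. It suffices to show there that $\mathbb E\pi_d\le\zeta^d$ for $d\ge1$, where $\zeta\to0$ as $\eta_0\to0$.

*Step 1: Factoring the weight.* The nodes $0^d$ and $10^i$, $0\le i<d$, partition the sample. By (3) and (4),
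$$\pi_d\le\frac{P_e(0^d)\prod_{i<d}P_w(10^i)}{P_e(\mathsf e)}\le2\sqrt n\,YR,$$
where
$$Y=\frac{P_e(0^d)}{\mathcal L_{\alpha_d}(0^d)}\prod_{i<d}\frac{P_w(10^i)}{\mathcal L_{\beta_\ell}(10^i)},\qquad R=\frac{\mathcal L_{\alpha_d}(0^d)\prod_{i<d}\mathcal L_{\beta_\ell}(10^i)}{\mathcal L_{h_\ell}(\mathsf e)}.$$

*Step 2: The penalty $Y$.* Condition on which symbols visit $0^d$ and on the full contexts of all other symbols. The $\ell$th bits are then independent, with parameter $\alpha_d$ at $0^d$ and $\beta_\ell$ elsewhere. So Lemma 2 applies independently to each factor of $Y$. (The first factor does not depend on the contexts within $0^d$.) Each node $10^i$ has probability $\gtrsim1/k$. Averaging with (9) and Jensen's inequality,
$$\mathbb E\sqrt Y\le C^dn^{-1/4}e^{-dL/4}.\tag{11}$$

*Step 3: The evidence $R$.* For one symbol, let $X$ indicate a visit to $0^d$, and let $B$ be its $\ell$th bit. Let $1+g$ be the density of the law of $(X,B)$ with respect to the product of its marginals. Then $R$ is a product of $n$ independent copies of $1+g(X,B)$, and $|g|\le C\lambda$. Under the product law, $g$ has mean zero and second moment
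$$\chi^2=\frac{\lambda^2\beta_\ell^2(1/\nu_d-1)}{h_\ell(1-h_\ell)}.$$
By the last part of (5),
$$\frac1{\nu_d}-1\le\frac{v_{\ell-1-d}-v_{\ell-1}}{v_{\ell-1}}\le\frac d{\ell-1}\cdot\frac{1-v_{\ell-1}}{v_{\ell-1}}.$$
By (2),
$$o_\ell\,\frac{1-v_{\ell-1}}{v_{\ell-1}}\le\psi(v_\ell)-\psi(v_{\ell-1})=\frac{(2\ell-1)\psi(v)}{k^2}.$$
Together with (8) and $h_\ell(1-h_\ell)\ge(1-\lambda)\beta_\ell(1-\beta_\ell)$, these give $n\chi^2\le\sigma'dL/(1-\lambda)$. For $0<t\le\frac14$, a second-order expansion of $(1+g)^{1+2t}$ under the product law therefore yields
$$\mathbb ER^{2t}\le\exp\{t(1+2t)(1+C\lambda)\sigma'dL\}.\tag{12}$$

*Step 4: Combining the bounds.* Fix $t\in(0,\frac14]$ with $(1+2t)\sigma'<1$. Using $\pi_d\le\pi_d^t$, Cauchy-Schwarz, Jensen's inequality, (11) and (12),
$$\mathbb E\pi_d\le(2\sqrt n)^t(\mathbb E\sqrt Y)^{2t}(\mathbb ER^{2t})^{1/2}\le\Big[C\exp\Big\{-\frac L2\big(1-(1+2t)(1+C\lambda)\sigma'\big)\Big\}\Big]^{td}.$$
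The bracket tends to zero with $\eta_0$, as required. ∎

## V. New Results

For a nonempty set $A$ of symbols, let $F_A$ and $Q_A$ be obtained from $F$ and $Q$ by merging all symbols outside $A$ into one. Let $M_\ell(A)$ be the number $M$ of Lemma 1 for the set of prefixes $S_\ell=\{x_{1:\ell-1}:x\in A\}$.

*Theorem 1 (Upper Bound):* For every sample and every $A$ with $1\le|A|\le s\le2^k$,
$$D(F_A\|Q_A)\le\frac1n\sum_{\ell=1}^k\phi(M_\ell(A))\le33\,\rho(k,n,s)^2.$$
Consequently, $\Delta(k,n,s)\le\min\{2,\,9\rho(k,n,s)\}$.

*Proof:* Read a symbol bit by bit, stopping when it is complete or is no longer a prefix of an element of $A$. By the chain rule, the relative entropy between the laws of the stopped string under $F$ and $Q$ is
$$\frac1n\sum_\ell\sum_{c\in S_\ell}n_cD(\theta_c\|q_c).$$
The stopped string determines the merged symbol. Data processing and Lemma 1 give the first inequality.

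Let $r=\lceil\log_2s\rceil$. We have $M_\ell\le1+\sum_{d=0}^{\ell-2}\min(2^d,2^r)$. This bound equals $2^{\ell-1}$ for $\ell\le r$ and $(\ell-r)2^r$ for $\ell>r$. The function $\phi$ is increasing, with $\phi(iM)\le i\phi(M)$ and $\phi(2^{-i}M)\le(1+i)2^{-i}\phi(M)$ for $i\ge1$. Hence
$$\sum_\ell\phi(M_\ell)\le3(k-r+1)^2\phi(2^r)\le33(k-r+1)^2s\log(e+n/s).$$
This is the second inequality. Pinsker's inequality gives the bound on $\Delta$. ∎

For a single symbol $M_\ell=\ell$. Since $\ell\log(k/\ell)\le k/e$,
$$\frac1n\sum_{\ell=1}^k\phi(\ell)\le\delta:=\frac{k(k+1)}{4n}\Big(\log\Big(1+\frac nk\Big)+11\Big).\tag{13}$$
Theorem 1 and (1) then give $(Q(x)-F(x))^2\le2\delta\max(F(x),Q(x))$. Solving this inequality for the error, or summing it over $x$, yields the following.

*Corollary 1:* For every sample and every symbol $x$,
$$|Q(x)-F(x)|\le\sqrt{2\delta F(x)}+2\delta,\qquad\|Q-F\|_2\le2\sqrt\delta.$$

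Thus $\overline{\text{CTW}}$ reproduces, with small relative error, the frequency of any symbol seen much more than $k^2\log n$ times.

The proof of Theorem 1 charges every level for the full depth of every context, which may look wasteful. The next result shows that it loses only a constant factor.

*Theorem 2 (Lower Bound):* For all $k\ge2$, $n\ge1$ and $1\le s\le2^k$,
$$\Delta(k,n,s)\gtrsim\min\{1,\rho(k,n,s)\}.$$

*Proof:* Consider integers $r\ge0$ and $K\ge2$ with $2^r\le s$ and $r+K\le k$, and put
$$f=f(r,K):=K\sqrt{(2^r/n)\log(e+n/2^r)}.$$
We first show that there is an absolute $\eta_1>0$ such that
$$f\le\eta_1\quad\Longrightarrow\quad\Delta(k,n,s)\gtrsim f.\tag{14}$$

*Step 1: One symbol.* Let $m=\lfloor n/2^r\rfloor$, which is large when $\eta_1$ is small. Take the source $\mu$ on $K$ bits with $v=\frac34$. Choose $\lambda$ to give equality in (8) for $\sigma=\frac12$ and sample size $m+1$. Then $\lambda\asymp f$. Condition (8) also holds for sample size $m$, since $\log(x/K)/x$ decreases for $x\ge eK$.

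Draw $y^{(1)},\dots,y^{(m+1)}$ independently from $\mu$. Let $q_j$ and $q'_j$ be the CTW probabilities of a 1 after $0^{j-1}$, computed from the first $m$ draws and from all $m+1$ draws, respectively.

*Step 2: Making $2^r$ copies.* For $w\in\{0,1\}^r$ and $y\in\{0,1\}^K$, define $E_w(y)=b\in\{0,1\}^k$ by
$$b_{1:r}=w,\qquad b_{r+j}=b_j\oplus y_j\quad(1\le j\le K),$$
with all later bits zero. If $r=0$, use $b_j=y_j$ instead. The map $(w,y)\mapsto E_w(y)$ is injective.

Form a sample from all $E_w(y^{(i)})$ with $i\le m$, together with $E_w(y^{(m+1)})$ for $n-2^rm$ fixed values of $w$. Let $A=\{E_w(0^K):w\in\{0,1\}^r\}$. Then $|A|\le s$ and $\mathbb EF(A)=\mu(0^K)$.

For fixed $y$ and $1\le j\le K+1$, the map $w\mapsto b_{j:j+r-1}$ is a bijection, because each step of the recursion is invertible. This has two consequences at level $r+j$, where $j\le K$.

- At a node of depth $d<r$, each value of the next bit occurs between $2^{r-d-1}m$ and $2^{r-d-1}(m+1)$ times. Its KT probability is therefore at most $\frac23$, which is less than $1-h_j$.
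- A node of depth $r$ is visited by exactly one copy of each of $y^{(1)},\dots,y^{(m)}$ and by at most one copy of $y^{(m+1)}$. Given this node, reading $b_{j-1},b_{j-2},\dots$ is equivalent to reading $y_{j-1},y_{j-2},\dots$, and predicting $b_{r+j}$ is equivalent to predicting $y_j$. Its subtree is thus a relabelling of the level-$j$ tree for the first $m$ or $m+1$ draws.

By Remark 1, along any element of $A$ the estimated conditional probability of bit $r+j$ is at most $\max(1-h_j,1-q_j,1-q'_j)$. The estimated probabilities of the prefixes $w$ sum to one, and the final bits contribute factors at most one. Hence
$$Q(A)\le\prod_j(1-h_j)+\sum_j\big(|q_j-h_j|+|q'_j-h_j|\big).$$
By (6) and Lemma 3 with $J_{1/2}=0$,
$$\mathbb E[F(A)-Q(A)]\ge\lambda(1-\lambda)\gamma-C\varepsilon f.$$
By (7), the right side is $\gtrsim f$ once $\varepsilon$, and then $\eta_1$, are small enough. Some realization attains at least the mean, which proves (14).

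*Step 3: Choosing $r$ and $K$.* Start with $r=\min(\lfloor\log_2s\rfloor,k-2)$ and $K=k-r$, for which $f\ge\rho(k,n,s)/3$. If $f\le\eta_1$, we are done.

Otherwise, decrease $r$ to 0 and then $K$ to 2, one unit at a time. Each step multiplies $f$ by at least $\frac23$. If $f$ ever falls to $\eta_1$ or below, then (14) at the first such step gives $\Delta\gtrsim1$. If it does not, then $f(0,2)>\eta_1$ and $n$ is bounded by an absolute constant. In that case the all-zero sample gives $\Delta\ge1/(2n+2)\gtrsim1$. ∎

*Corollary 2:* Let $k,n\ge2$. For $2\le p\le\infty$,
$$\max_{z_{1:n}}\|Q-F\|_p\asymp\min\Big\{1,\ k\sqrt{\frac{\log n}n}\Big\}.$$
For $1\le p<2$ and $n\ge2^k$, the same maximum is, within factors depending only on $p$,
$$2^{k(1/p-1/2)}\sqrt{\frac{\log(e+n/2^k)}n}.$$

*Proof:* For $p\ge2$, combine Corollary 1 with Theorem 2 at $s=1$. For $p<2$, the lower bound follows from Theorem 2 at $s=2^k$ and Hölder's inequality.

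For the upper bound, sort the errors in decreasing order. Those with rank in $[2^r,2^{r+1})$ are at most $9\rho(k,n,2^r)/2^r$. With $i=k-r$, we have $\log(e+n/2^r)\le(1+i)\log(e+n/2^k)$. So $\|Q-F\|_p^p$ is at most the $p$th power of the stated rate times $9^p\sum_{i\ge0}(1+i)^{3p/2}2^{-i(1-p/2)}$, and this series converges. ∎

For one symbol we can also determine the leading constant. Below, $P$ ranges over all distributions on $\{0,1\}^k$, and $\mathbb E_P$ refers to an i.i.d. sample from $P$.

*Theorem 3 (Exact Constant):* If $k,n\to\infty$ with $k^2\log n=o(n)$, then each of
$$\Delta(k,n,1),\qquad\sup_P\mathbb E_P\|Q-P\|_\infty,\qquad\sup_P\|\mathbb E_PQ-P\|_\infty$$
equals $(\kappa+o(1))\,\eta$, where $\eta=k\sqrt{\log(n/k)/n}$.

*Proof:* We have $\mathbb E_PF=P$ and $\mathbb E_P\|F-P\|_2\le n^{-1/2}=o(\eta)$. So the third quantity is at most each of the others, and the second is at most the first plus $o(\eta)$. It suffices to bound the third from below and the first from above.

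*Lower bound.* Take $P=\mu$ with $v=v_*$ and equality in (8). Then $\lambda v\psi(v)=\sqrt\sigma\,\kappa\eta$. Since $Q(0^k)=\prod_\ell(1-q_\ell)$, Lemma 3 with (6) and (7) gives
$$\mu(0^k)-\mathbb EQ(0^k)\ge(\sqrt\sigma\,\kappa-\varepsilon-o(1))\,\eta.$$
Now let $\sigma\to1$ and $\varepsilon\to0$.

*Upper bound.* Fix a sample and a symbol. After complementing coordinates, the symbol is $0^k$. Let $u_\ell$ be the frequency of the prefix $0^\ell$, and put $u=u_k$. By (13), $\delta=(1+o(1))\eta^2/4$.

If $u\le\frac1{10}$, Corollary 1 bounds the error by $(1+o(1))\eta/\sqrt{20}$, which suffices. So assume $u>\frac1{10}$, and put $p_\ell=\theta_{0^{\ell-1}}=1-u_\ell/u_{\ell-1}$.

We have $\sum_\ell p_\ell\le\log10$, and Lemma 1 gives $\sum_\ell D(p_\ell\|q_\ell)\le10\delta$. By (1) and Cauchy-Schwarz, $\Sigma:=\sum_\ell|p_\ell-q_\ell|$ satisfies $\Sigma^2\le20\delta(\log10+\Sigma)$. Hence $\Sigma=O(\eta)$, and
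$$Q(0^k)-F(0^k)=u\Big[\prod_\ell\Big(1+\frac{p_\ell-q_\ell}{1-p_\ell}\Big)-1\Big]=u\sum_\ell\frac{p_\ell-q_\ell}{1-p_\ell}+O(\eta^2).\tag{15}$$

Fix $\ell$ and $T$, let $a=\xi_T(0^{\ell-1})$, and choose a visit to $a$ uniformly at random. Let $X$ indicate that its prefix is $0^{\ell-1}$, and let $B$ be its $\ell$th bit. With $S=\{0^{\ell-1}\}$ in Lemma 1, data processing gives $G(T)\ge n_aI(X;B)$.

Apply the variational formula for relative entropy to the function $t(X-\mathbb EX)(B-\mathbb EB)$, using $e^x\le1+x+\frac12x^2e^{|x|}$. For every real $t$ this gives
$$I(X;B)\ge t\operatorname{Cov}(X,B)-\tfrac12t^2e^{|t|}\operatorname{Var}X\operatorname{Var}B.$$
Here $n_a\operatorname{Cov}(X,B)=nu_{\ell-1}(p_\ell-\theta_a)$ and $n_a\operatorname{Var}X\le nu_{\ell-1}(1-u_{\ell-1})$. Therefore
$$t\,u_{\ell-1}(p_\ell-\theta_a)\le\frac{G(T)}n+\tfrac12t^2e^{|t|}u_{\ell-1}(1-u_{\ell-1})\theta_a(1-\theta_a).\tag{16}$$

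Average (16) with weights $\Lambda_T$. Since $n_a\ge n/10$, the average of $\theta_a$ is $q_\ell+O(1/n)$. By concavity, the average of $\theta_a(1-\theta_a)$ is at most $p_\ell(1-p_\ell)+|p_\ell-q_\ell|+O(1/n)$. Moreover, by (2),
$$\frac{u_{\ell-1}(1-u_{\ell-1})p_\ell(1-p_\ell)}{u_\ell^2}=(1-u_{\ell-1})\Big(\frac1{u_\ell}-\frac1{u_{\ell-1}}\Big)\le\psi(u_\ell)-\psi(u_{\ell-1}).$$
Take $t=\pm\tau/u_\ell$ with $\tau=u\eta/(2\kappa)$, using the same sign at all levels. Summing over $\ell$ and applying Lemma 1 and (13),
$$\tau\,\Big|\sum_\ell\frac{p_\ell-q_\ell}{1-p_\ell}\Big|\le\frac{\eta^2}4+\frac{\tau^2}2\psi(u)+o(\eta^2).$$
With (15) and $u^2\psi(u)\le2\kappa^2$, we conclude that
$$|Q(0^k)-F(0^k)|\le\Big(\frac\kappa2+\frac{u^2\psi(u)}{4\kappa}+o(1)\Big)\eta\le(\kappa+o(1))\eta.$$
All error terms are uniform in the sample. ∎

### A. Limits on Extensions

Theorem 1 makes events with few symbols easy to estimate. An event that depends on few bits need not be easy: the marginal of the last bit can carry a constant fraction of the worst-case $L_1$-error.

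*Theorem 4:* There is an absolute $C_0$ such that, for $k\ge3$ and $n\ge C_02^k$, some sample satisfies
$$F(x_k=1)-Q(x_k=1)\gtrsim\rho(k,n,2^k).$$

*Proof:* Write $\rho=\rho(k,n,2^k)$. Theorem 2 provides a sample of $(k-1)$-bit symbols, with estimates $F'$ and $Q'$, and a set $A$ with $F'(A)-Q'(A)\gtrsim\rho$. Append to each symbol $c$ the bit $\mathbf 1_A(c)$, and let $\epsilon_c=|q_c-\mathbf 1_A(c)|$.

When $n_c>0$, we have $\epsilon_c\le D(\theta_c\|q_c)$. So Lemma 1 gives $\sum_cF'(c)\epsilon_c\lesssim\rho^2$. Also $Q'\le2F'+2(\sqrt{Q'}-\sqrt{F'})^2$, and by Theorem 1,
$$\sum_c\big(\sqrt{Q'(c)}-\sqrt{F'(c)}\big)^2\le D(F'\|Q')\lesssim\rho^2.$$
Hence $|Q(x_k=1)-Q'(A)|\le\sum_cQ'(c)\epsilon_c\lesssim\rho^2$. Since $F(x_k=1)=F'(A)$, the claim follows when $C_0$ is large. ∎

The per-symbol bound also fails for the Bayesian-network variant of [6], taken to mean that each bit is predicted by CTW from its parents and compared with the network's maximum-likelihood estimate.

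*Example 1:* Take the network $B_1\to B_3\leftarrow B_2$. Let the sample contain $m\ge1$ copies each of $000$ and $110$, and one copy each of $011$ and $101$. Both estimates make $B_1$ and $B_2$ independent and uniform. Maximum likelihood gives $011$ probability $\frac14$. Every KT prediction of a 1 along the context $01$ is at most $\frac34$, so CTW gives $011$ probability at most $\frac3{16}$. The error is at least $\frac1{16}$ for every $m$. In particular, the rate stated in [6, Thm. 3] requires a restriction on the network. ■
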